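\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\N{{\mathbb N}}
\def\LL{{\mathcal L}}
\def\TT{{\mathcal T}}
\def\eps{\varepsilon}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ex}{Example}

\begin{document}

\title{A sharp threshold for stationarity in a lattice system of neurons whose spikes reach farther at higher potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Yaginuma's system of interacting neurons, the set reached by a spike may depend on the membrane potential of the sender. We ask how fast this set may grow before the system loses its equilibrium. We consider identical neurons on $\Z^d$, with maximal spiking rate one, a positive external stimulus, and target sets that are balls of arbitrary radii. Let $W(n)$ be the rate at which a neuron of potential $n$ gives potential to the others, and suppose that $W(n)/n\to\gamma$. If $\gamma<1$ there is a stationary process, although the interactions need not be summable. If $\gamma>1$ there is none, however weak the stimulus and whatever the spikes do at low potentials, and for finite $\gamma$ there is a process started from rest whose potentials grow like $e^{(\gamma-1+o(1))t}$. Both behaviours occur at $\gamma=1$. The equilibrium is destroyed by nucleation: on a tree with the same rates and degrees it can survive for any $\gamma$. Below the threshold, under a pointwise condition on the rates and for a strong stimulus, the finite systems converge to the only translation invariant stationary process with finite mean.
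\end{abstract}

\section{Introduction}

A neuron accumulates the signals it receives in its membrane potential. When it spikes it loses what it has accumulated, and the potentials of its targets go up. In a population with neither inhibition nor leakage, this loss is all that opposes excitation.

Yaginuma \cite{Y} models such a population by an interacting particle system in continuous time, derived from the model of Galves and L\"ocherbach \cite{GL}. The system has an unusual feature. Spikes come in levels $k=1,2,\dots$; a spike of level $k$ needs a potential of at least $k$; and each level has its own set of targets. A strongly excited neuron may therefore reach farther than a weakly excited one.

The existence theorem of \cite{Y} counts the input from every level as if that level were always available, and requires the total to be finite and small. But a high level is used only when a potential is high, which may be rare. This suggests a question: \emph{how fast may the reach of a spike grow with the potential, if the infinite system is to have a stationary state?}

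We answer it for identical neurons on $\Z^d$ whose target sets are comparable to balls. The deciding quantity is the \emph{gain} $\gamma$, the limit as $n\to\infty$ of the mean number of targets of a spike emitted at potential $n$, divided by $n$. There is a stationary process if $\gamma<1$ and none if $\gamma>1$.

The first half comes from a balance between the potential lost and the potential distributed. The second half, our main result, does not follow from such a balance. The gain is unchanged if the first million levels have no targets at all and the stimulus is tiny. On a tree a system of this kind does have a stationary state (Proposition \ref{Ptree}). On $\Z^d$, we show that a rare fluctuation creates a droplet of excited neurons which invades the lattice.

Earlier constructions of stationary infinite systems of neurons with reset use summable interactions. This is the case in \cite{GL}, in the Kalikow decompositions of Hodara and L\"ocherbach \cite{HL} and of Phi, L\"ocherbach and Reynaud-Bouret \cite{PLR}, and in the clan of ancestors of Gon\c{c}alves and Mauffret \cite{GM}. The closest work beyond summability is that of Papageorgiou \cite{P}. It gives conditions for non-explosion and for having at most one invariant measure, when excitation is offset by inhibition or by a drift. The phase transition of Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL} concerns the extinction of activity through leakage. In all these models the targets of a spike do not depend on the potential.

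The condition $\gamma<1$ is analogous to the subcriticality condition for Hawkes processes \cite{BM,K}. Here, however, the spiking rates are bounded, and what grows is the range. That a spatial system can escape from a locally stable state through a growing droplet is a familiar idea \cite{DN}, and the contrast between lattices and trees recalls bootstrap percolation \cite{S,BPP}. We use the block construction of Bramson and Durrett \cite{BD}. The difficulty is to find a block. As the potentials in a droplet rise, its spikes reach farther and more of their effect falls outside it. Moreover we assume neither monotonicity nor regularity of the radii.

Section \ref{Sdef} gives the model and the results. Section \ref{Scomp} introduces the monotone systems with which we compare it. Section \ref{Ssub} treats the case $\gamma<1$, Section \ref{Ssuper} the case $\gamma>1$, and Section \ref{Sprop} three complementary propositions.

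\section{Definition and results}\label{Sdef}

The neurons are the points of $\Z^d$, $d\ge1$. A configuration is an element $\xi$ of $\N^{\Z^d}$, where $\N=\{0,1,\dots\}$, and $\xi(i)$ is the potential of neuron $i$. We write $|x|$ for the supremum norm and $B_r=\{x\in\Z^d:|x|\le r\}$.

The model is specified by finite sets $V^k\subset\Z^d\setminus\{0\}$, $k\ge1$, and by rates $\lambda(k)\ge0$, $k\ge0$. The transformation $\pi_i^0$ adds one to $\xi(i)$. For $k\ge1$, the transformation $\pi_i^k$ does nothing if $\xi(i)<k$. Otherwise it sets $\xi(i)$ to $0$ and adds one to the potential of each neuron of $i+V^k$. The formal generator is that of \cite{Y},
\[
\LL f(\xi)=\sum_{i}\sum_{k\ge0}\lambda(k)\,[f(\pi_i^k\xi)-f(\xi)].
\]
Throughout we assume
\[
h:=\lambda(0)>0,\qquad \sum_{k\ge1}\lambda(k)=1 .
\]
The sum is finite in \cite{Y} too, and its value only fixes the unit of time. Put
\[
\phi(n)=\sum_{k=1}^n\lambda(k),\qquad w_k=\lambda(k)|V^k|,\qquad W(n)=\sum_{k=1}^n w_k .
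\]
A neuron of potential $n$ spikes at rate $\phi(n)$ and distributes potential at rate $W(n)$. The lower and upper gains are
\[
\gamma_-=\liminf_{n\to\infty}\frac{W(n)}n,\qquad \gamma_+=\limsup_{n\to\infty}\frac{W(n)}n ,
\]
and we write $\gamma$ when they agree. In this setting the first hypothesis of \cite[Theorem 1]{Y} says that $W(\infty)<\infty$, and the second implies $W(\infty)<1$.

When $W(\infty)=\infty$ the series $\LL f$ may diverge, so we define the process by its paths. The \emph{clocks} are independent Poisson processes $N_i^k$ on $\R$ with rates $\lambda(k)$. A point of $N_i^0$ is a \emph{stimulus} of $i$. For $k\ge1$, a point of $N_i^k$ is a \emph{ring} of $i$ of level $k$. The ring is a \emph{spike} if the potential of $i$ just before it is at least $k$, and in that case it \emph{kicks} every neuron of $i+V^k$.

A \emph{solution} on $F\subset\Z^d$ is a process $(\xi_t(i))_{i\in F}$ with the following properties.
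\begin{itemize}
\item Each coordinate is $\N$-valued and right continuous with left limits.
\item The coordinate $\xi(i)$ increases by one at each stimulus of $i$ and at each kick from a neuron of $F$, goes to $0$ at each spike of $i$, and is otherwise constant.
\item For each $t$, the clocks after $t$ are independent of the joint history of the process and the clocks up to $t$.
\end{itemize}
In particular a neuron receives finitely many kicks in bounded time. Unless stated otherwise $F=\Z^d$. A solution is \emph{stationary} if its law is invariant under time shifts. It is \emph{homogeneous} if its joint law with the clocks is invariant under translations of $\Z^d$.

For finite $F$ there is a unique invariant law $\mu^{[F]}$ and a stationary solution $\xi^{[F]}$ which is a function of the clocks; see Section \ref{Scomp}. We extend both by $0$ outside $F$.

\begin{theo}\label{T1}
Assume that $\gamma_+<1$, or more generally that
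\begin{equation}\label{Psi}
\Psi(n):=\sum_{k=1}^n(\phi(k)-w_k)\longrightarrow+\infty .
\end{equation}
Then, for every $h>0$, the laws $\mu^{[F]}$ are tight, and each of their limit points as $F\uparrow\Z^d$ is the law at time $0$ of a stationary solution. If $\gamma_+<1$, this solution satisfies $\sup_i\E\xi_0(i)<\infty$.
\end{theo}

We call the target sets \emph{round} if there are $\kappa\in(0,1]$ and numbers $R_k\ge0$ such that
\[
B_{\kappa R_k}\subset V^k\cup\{0\}\subset B_{R_k}\qquad\hbox{for all }k\ge1 .
\]
Punctured balls of any fixed norm are round, whatever their radii. Some of them may be empty.

\begin{theo}\label{T2}
Assume that the target sets are round and that $\gamma_->1$. Then the following hold for every $h>0$.
\begin{enumerate}
\item There is no stationary solution, and $\mu^{[F]}(\xi(0)\le n)\to0$ as $F\uparrow\Z^d$, for every $n$.
\item Every solution on $[0,\infty)$ satisfies $P(\xi_t(0)\ge e^{ct})\to1$ as $t\to\infty$, for every $c<\gamma_--1$.
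\item If $\gamma_+<\infty$, there is a solution with $\xi_0\equiv0$ such that $\E\xi_t(0)=O(e^{ct})$ for every $c>\gamma_+-1$.
\end{enumerate}
In particular, if $\gamma$ exists and is finite, the solution in part 3 satisfies $t^{-1}\log\xi_t(0)\to\gamma-1$ in probability.
\end{theo}

Part 1 excludes all stationary solutions, including those which are not homogeneous or have infinite mean. Our third theorem gives counterparts, for non-summable interactions, of the uniqueness and finite approximation results of \cite{Y}.

\begin{theo}\label{T3}
Assume that $\limsup_{k}\lambda(k)(|V^k|+k)<1$. There is $h_0<\infty$ such that for $h\ge h_0$ there is a unique law of a homogeneous stationary solution with finite mean. This solution $\xi$ can be built as a function of the clocks. Almost surely, for every $i$, we have $\xi_0^{[F]}(i)=\xi_0(i)$ for all sufficiently large finite sets $F$.
\end{theo}

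If $w_k$ converges and $k\lambda(k)\to0$, the hypothesis of Theorem \ref{T3} is exactly $\gamma<1$. We do not address uniqueness for a weak stimulus, and we do not give a perfect simulation algorithm.

The next two propositions show that Theorem \ref{T2} depends on the geometry, and that the gain alone cannot decide the case $\gamma=1$.

\begin{prop}\label{Ptree}
Replace $\Z^d$ by the free group with generators $x_{k,m}$, $k\ge1$, $1\le m\le|V^k|$, and let a spike of $i$ of level $k$ kick the neurons $ix_{k,m}$. If $\lambda(1)>0$, there is $\eps_0=\eps_0(h,\lambda(1))>0$ such that this system has a stationary solution whenever $\sum_k w_k/k^2\le\eps_0$.
\end{prop}

On this tree each neuron has, at each level, as many targets and as many sources as on the lattice. If $\sum_kw_k/k^2<\infty$, the condition can be met by emptying finitely many sets $V^k$, which does not change the gain. So it is compatible with every $\gamma\in[0,\infty]$.

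\begin{prop}\label{Pcrit}
Fix $d$ and $h>0$, and let $\lambda(k)=2^{-k}$ for $k\ge1$. Among the systems with $V^k=B_{R_k}\setminus\{0\}$ and $w_k\to1$, some have a stationary solution and some do not.
\end{prop}

For power laws, an infinite gain destroys the dynamics itself.

\begin{prop}\label{Pexpl}
Let $V^k=B_{R_k}\setminus\{0\}$, and suppose that
\begin{equation}\label{power}
\lambda(k)\sim c_1k^{-a_1},\qquad |V^k|\sim c_2k^{a_2},
\end{equation}
with $c_1,c_2,a_2>0$ and $a_1>1$. If $a_2>a_1$, there is no solution on any interval $[0,T]$, $T>0$.
\end{prop}

\begin{ex}
For cubes satisfying (\ref{power}), the interactions are summable only when $a_2<a_1-1$. Our results give three regimes.
\begin{itemize}
\item If $a_2<a_1$, or if $a_2=a_1$ and $c_1c_2<1$, there is a stationary solution for every $h$, and Theorem \ref{T3} applies for large $h$.
\item If $a_2=a_1$ and $c_1c_2>1$, there is no stationary solution. There is a solution started from rest, which grows like $e^{(c_1c_2-1+o(1))t}$.
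\item If $a_2>a_1$, there is no solution.
\end{itemize}
\end{ex}

\section{Comparison systems}\label{Scomp}

Let $F$ be finite and fix $k\ge1$ with $\lambda(k)>0$. In each unit time interval there is a positive probability that the neurons of $F$, in a fixed order, each have $k$ stimuli followed by a ring of level $k$, and that nothing else happens in $F$. All of them then spike, and the resulting configuration does not depend on the earlier one. Such intervals occur arbitrarily far in the past. Hence the solution on $F$ started at time $s$ stabilizes as $s\to-\infty$, to a limit independent of the initial configuration. This defines $\xi^{[F]}$ and shows that $\mu^{[F]}$ is unique.

The dynamics is not monotone, since a ring may reset a higher potential and spare a lower one. We therefore place it between two monotone systems driven by the same clocks.

\subsection{The upper system}

After a ring of level $k$ the potential of the ringing neuron is at most $k-1$, whether or not it has spiked. In the \emph{upper system}, such a ring replaces the potential $n$ by $\min(n,k-1)$, and kicks the targets if $n\ge k$. Stimuli act as before.

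Let $\bar\xi^{F,s}$ be the upper system on a finite set $F$ started from $0$ at time $s$, extended by $0$ outside $F$ and before $s$. Its updates are increasing maps which dominate the maps $\pi_i^k$. So $\bar\xi^{F,s}$ increases with $F$ and with $-s$, and it dominates the solution on $F$ started from $0$ at time $s$. Put
\[
Y_t(i)=\sup_{F,s}\bar\xi^{F,s}_{t-}(i),\qquad Y^0_t(i)=\sup_F\bar\xi^{F,0}_{t-}(i).
\]
Then $\xi^{[F]}_{t-}\le Y_t$ for every $F$. The next lemma does not use the lattice structure, and holds also for the system of Proposition \ref{Ptree}.

\begin{lem}\label{Llimit}
Suppose that $Y_0(i)<\infty$ almost surely for all $i$. Then every sequence of finite sets $F_m$ increasing to the set of all neurons has a subsequence along which $\xi^{[F_m]}$ converges, in finite-dimensional distributions, to a stationary solution with $\xi_{t-}\le Y_t$.

Likewise, if $Y_t^0(i)<\infty$ almost surely for all $i$ and $t$, there is a solution with $\xi_0\equiv0$ and $\xi_{t-}\le Y^0_t$.
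\end{lem}

\begin{proof}
The process $Y(i)$ is predictable and almost surely finite at each fixed time. By the compensation formula it is finite at all rings of $i$.

Call a ring of $j$ of level $k$ at time $t$ \emph{possible} if $Y_t(j)\ge k$. Suppose that $n$ possible rings having $i$ as a target fall between two consecutive rings $t_1<t_2$ of $i$. For large $F$ and $-s$ they all produce kicks in $\bar\xi^{F,s}$, so $Y_{t_2}(i)\ge n$. Hence the set $\TT_i$ formed by the stimuli of $i$, the rings of $i$ and the possible rings having $i$ as a target is locally finite.

Each path $\xi^{[F]}(i)$ is constant on the intervals between consecutive points of $\TT_i$. Number these intervals by $\Z$, and let $X^F(i,n)$ be the value on the $n$th one. It is bounded, uniformly in $F$, by the value of $Y(i)$ at a rational time in that interval. Writing $N$ for the family of clocks, we see that the pairs $(N,X^{F_m})$ are tight. Let $(N,X)$ be a limit in law along a subsequence, and let $\xi$ be the process encoded by $X$.

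Since the law of $N$ is fixed, the convergence is stable \cite{JM}: $\E f(N,X^{F_m})\to\E f(N,X)$ for every bounded $f$ which is measurable in its first argument and continuous in its second. Given $N$, the update rule at a point of $\TT_i$ involves at most three coordinates of $X$. It holds for $X^{F_m}$ as soon as $F_m$ contains the neurons concerned, so it holds for $X$.

In the same way the joint finite-dimensional distributions of $(N,\xi^{[F_m]})$ converge. Thus stationarity, the independence of future clocks and the bound by $Y$ pass to the limit. By this bound, rings which are not possible are not spikes of $\xi$. So $\xi$ is a solution. For the second statement, apply the same argument to $Y^0$ and to the solutions on $F_m$ started from $0$ at time $0$.
\end{proof}

\subsection{The lower system and a discrete chain}\label{Slower}

In the \emph{lower system} every ring resets its neuron to $0$. As before, a ring of level $k$ is a spike, and kicks the targets, only if the potential was at least $k$. Let $\underline\xi^{G,s}$ be this system on a finite set $G$, started from $0$ at time $s$. Checking one update at a time shows that every solution on a set $F\supset G$ which is defined at time $s$ dominates $\underline\xi^{G,s}$ from then on.

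We also need a version in discrete time. Fix $q\in(0,1)$, put $\tau=-\log(1-q)$, and call $((n-1)\tau,n\tau]$ the $n$th \emph{slot}. Let $K_n(y)$ be the level of the first ring of $y$ in slot $n$, with $K_n(y)=\infty$ if there is none. These variables are independent, and
\[
P(K_n(y)=k)=q\lambda(k),\qquad P(K_n(y)=\infty)=1-q .
\]
The \emph{chain} on a finite set $Q$ is defined, for $x\in Q$, by
\begin{equation}\label{chain}
\begin{aligned}
U_n(x)&=\#\{y\in Q:\ K_n(y)\le\eta_{n-1}(y),\ x\in y+V^{K_n(y)}\},\\
\eta_n(x)&=(\eta_{n-1}(x)+U_n(x))\,\one\{K_n(x)=\infty\}.
\end{aligned}
\end{equation}
It is increasing in its initial configuration.

Suppose that a solution, or a lower system, on a set containing $Q$ is at least $\eta_{n-1}$ on $Q$ at the start of slot $n$. A potential can decrease only at a ring of its own neuron. So every first ring with $K_n(y)\le\eta_{n-1}(y)$ is a spike of that system, and the system is at least $\eta_n$ on $Q$ at the end of the slot.

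\section{Proof of Theorems \ref{T1} and \ref{T3}}\label{Ssub}

\subsection{Proof of Theorem \ref{T1}}

In the upper system a neuron of potential $n$ loses potential at rate
\[
\sum_{k\le n}\lambda(k)(n-k+1)=\sum_{k=1}^n\phi(k),
\]
and it distributes potential at rate at most $W(n)$. Therefore
\begin{equation}\label{balance}
\frac{d}{dt}\sum_{i\in F}\E\,\bar\xi_t^{F,0}(i)\le\sum_{i\in F}\E\big[h-\Psi(\bar\xi_t^{F,0}(i))\big].
\end{equation}
The left side is nonnegative, since $\bar\xi^{F,0}_t$ has the law of $\bar\xi_0^{F,-t}$, which increases with $t$.

Let $\Psi_*(n)=\inf_{m\ge n}\Psi(m)$. By (\ref{Psi}) this function is finite, nondecreasing and unbounded. From (\ref{balance}),
\[
\frac1{|F|}\sum_{i\in F}\E\,\Psi_*(\bar\xi^{F,0}_t(i))\le h .
\]
Fix a finite set $G\ni0$ and take $F=B_L$ with $L\to\infty$. All but a vanishing fraction of the points $i\in F$ satisfy $i+G\subset F$. Their terms are at least $\E\Psi_*(\bar\xi_t^{G,0}(0))$, and the other terms are at least $\Psi_*(0)$. Hence $\E\Psi_*(\bar\xi_t^{G,0}(0))\le h$, and by monotone convergence
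\[
\E\,\Psi_*(Y_0(0))\le h .
\]
Thus $Y_0(0)$ is finite. This gives tightness, and Lemma \ref{Llimit} gives the stationary solutions. If $\gamma_+<1$, then $\liminf\Psi_*(n)/n\ge1-\gamma_+>0$, so $\E Y_0(0)<\infty$. \qed

\subsection{Proof of Theorem \ref{T3}}

We use a bounding chain, as in \cite{H}, and measure its width in a concave scale, a standard device for couplings (see for instance \cite{E}).

Consider an adapted pair of $\N$-valued processes $\xi^-\le\xi^+$, whose joint law with the clocks is translation invariant, with $\sup_t\E\xi_t^+(0)<\infty$. Call it a \emph{bracket} if each interval $[x,y]=[\xi^-(i),\xi^+(i)]$ changes finitely often in bounded time, according to the following rules and in no other way.
\begin{itemize}
\item[(a)] At a stimulus of $i$ it becomes $[x+1,y+1]$.
\item[(b)] At a ring of $j$ of level $k$ with $i\in j+V^k$, it becomes $[x+1,y+1]$ if $k\le\xi^-(j)$, and a subinterval of $[x,y+1]$ if $\xi^-(j)<k\le\xi^+(j)$.
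\item[(c)] At a ring of $i$ of level $k$, it becomes $\{0\}$ if $k\le x$, and a subinterval of $[0,k-1]$ if $x<k\le y$.
\end{itemize}
We claim that, for large $h$, every bracket satisfies
\begin{equation}\label{close}
\E[\xi_t^+(0)-\xi_t^-(0)]\to0\qquad\hbox{as }t\to\infty .
\end{equation}

By the hypothesis, for some $\eps>0$ the numbers
\[
b_l=\big[(1+\eps)(w_l+l\lambda(l))-\phi(l)+\eps\big]^+,\qquad l\ge1,
\]
vanish for large $l$. Let $h\ge h_0:=\eps^{-1}\sum_lb_l$ and put $\omega_l=1+h^{-1}\sum_{m\ge l}b_m$. This sequence is nonincreasing, with values in $[1,1+\eps]$. Let $\Delta_t=\sum_{x<l\le y}\omega_l$, where $[x,y]$ is the interval of the origin at time $t$.

The stimuli give $\Delta$ the drift $-\sum_{x<l\le y}b_l$. Rings of the first kind in (b) do not increase $\Delta$. Those of the second kind increase it by at most $1+\eps$, and by translation invariance their mean rate is
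\[
\sum_k\lambda(k)\sum_{j\in-V^k}P\big(\xi_t^-(j)<k\le\xi_t^+(j)\big)=\E\sum_{x<l\le y}w_l .
\]
The rings in (c) give a drift of at most
\[
-\phi(y)\Delta_t+(1+\eps)\sum_{x<l\le y}l\lambda(l)\le\sum_{x<l\le y}\big[(1+\eps)l\lambda(l)-\phi(l)\big].
\]
These terms are integrable, because $w_l$ and $l\lambda(l)$ are bounded. Adding them, we get for $s<t$
\[
\E\Delta_t-\E\Delta_s\le-\eps\int_s^t\E[\xi_u^+(0)-\xi_u^-(0)]\,du\le-\frac{\eps}{1+\eps}\int_s^t\E\Delta_u\,du .
\]
So $\E\Delta_t$ is nonincreasing and integrable on $[0,\infty)$, which proves (\ref{close}).

Now define, with $F$ and $G$ ranging over finite sets,
\[
\xi^-_t(i)=\sup_G\inf_{F\supset G}\xi_t^{[F]}(i),\qquad \xi^+_t(i)=\inf_G\sup_{F\supset G}\xi_t^{[F]}(i).
\]
The hypothesis implies $\gamma_+<1$, so $\E Y_0(0)<\infty$. These two processes therefore have finite mean and jump only at points of the sets $\TT_i$ of Lemma \ref{Llimit}. Since potentials are integers, for each $i$ and $t$ we have $\xi^-_t(i)\le\xi^{[F]}_t(i)\le\xi^+_t(i)$ for all large $F$. Rules (a)--(c) follow, and the pair is a bracket.

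It is stationary, so (\ref{close}) forces $\xi^-=\xi^+=:\xi$. The rules then reduce to those of the model. Thus $\xi$ is a homogeneous stationary solution with finite mean, and the finite systems converge to it as stated.

If $\xi'$ is another such solution, build $\xi$ from its clocks. Then $(\min(\xi,\xi'),\max(\xi,\xi'))$ is a bracket, so $P(\xi_t(i)\ne\xi'_t(i))\to0$. Both processes are stationary, so they have the same law. \qed

\section{Proof of Theorem \ref{T2}}\label{Ssuper}

In this section the target sets are round and $\gamma_->1$. The main step is the following.

\begin{prop}\label{Pnuc}
For all $H\ge1$ and $\eps'>0$ there are a finite set $G\ni0$ and a time $t_0$ such that
\[
P\big(\underline\xi^{G,0}_{t_0}(0)<H\big)\le\eps' .
\]
\end{prop}

We first show that if all the neurons of a cube receive $b$ kicks in one slot, the input in the interior of the cube grows geometrically. The probability of failure is $O(b^{-1/2})$, however many steps are taken, but at each step a boundary layer is lost. We then find a cube which, before half its radius is lost, produces $b$ spikes that cover the neighbouring cubes. A comparison with oriented percolation finishes the proof.

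\subsection{Amplification}

Fix $g\in(1,\gamma_-)$ and $q\in(0,1-1/g)$, and consider the chain (\ref{chain}) with this $q$. Define $\beta>1$ by
\[
\beta^3=(1-q)(1+qg).
\]
Choose $\delta>0$ with $g+\delta<\gamma_-$, and call the level $k$ \emph{heavy} if $w_k\ge\delta$. Let $\widetilde W(n)$ be the sum of $w_k$ over the heavy levels $k\le n$. Since $\widetilde W(n)\ge W(n)-\delta n$, there is an integer $n_0$ such that $\widetilde W(n)\ge g(n+1-n_0)$ for all $n\ge0$.

We parametrize the heavy levels so that their weight becomes linear. For $\theta,s>0$ let
\[
k(\theta)=\min\{k:\widetilde W(k)\ge g\theta\},\qquad r(s)=\max_{0<\theta\le s}R_{k(\theta)} .
\]
The level $k(\theta)$ is heavy, so $r(s)\ge1$. For a heavy level $k$, the set $\{\theta:k(\theta)=k\}$ is an interval of length $w_k/g$. Moreover,
\begin{equation}\label{ktheta}
k(\theta)\le\theta+n_0,\qquad (2r(s)+1)^d\ge gs .
\end{equation}
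The first bound holds because $g\theta>\widetilde W(k(\theta)-1)\ge g(k(\theta)-n_0)$. The second holds because $gs\le\widetilde W(k(s))$ and $\sum_{k\ge1}\lambda(k)=1$.

Put $C_1=\beta/((1-q)(\beta-1))$.

\begin{lem}\label{Lamp}
There is $C_2=C_2(g,q,n_0)$ with the following property. Let $b\ge1$ be an integer, let $\alpha\in[\beta,\beta^3]$, and put $m_n=(1-q)b\alpha^n$. Let $Z$ be a translation invariant $\N$-valued field independent of $(K_n)_{n\ge0}$. Start the chain on $B_L$ from $\eta_0=Z\,\one\{K_0=\infty\}$. If $t\ge1$ is an integer and
\[
|x|+\sum_{n=0}^{t-1}r(C_1m_n)\le L ,
\]
then
\[
P\big(U_t(x)<qm_t/2\big)\le2P(Z(0)<b)+C_2/\sqrt b .
\]
\end{lem}

\begin{proof}
Put $u_0=b$ and, for $n\ge1$,
\[
u_n=\frac{m_n}{1-q}-m_{n-1},\qquad v_n=qg\,m_{n-1}.
\]
Since $1\le\alpha\le\beta^3$, we have $qm_n\le u_n\le v_n$ for $n\ge1$. We compare the chain with independent neurons receiving the deterministic inputs $u_n$:
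\[
X_{-1}(y)=0,\qquad X_n(y)=(X_{n-1}(y)+u_n)\,\one\{K_n(y)=\infty\}.
\]
For fixed $n$ the variables $X_n(y)$ are independent, have mean $m_n$, and are bounded by $\sum_{l\le n}u_l\le C_1m_n$.

Let $\zeta$ be defined by (\ref{chain}) on the whole of $\Z^d$, with $\zeta_0=Z\,\one\{K_0=\infty\}$, but counting in slot $n$ only the levels $k(\theta)$ with $\theta\le C_1m_{n-1}$. Denote its inputs by $\widetilde U_n$. The pair $(\zeta,X)$ is translation invariant. The kicks of $\zeta$ in slot $n$ have range at most $r(C_1m_{n-1})$. By induction, $\widetilde U_n(y)\le U_n(y)$ and $\zeta_n(y)\le\eta_n(y)$ whenever $|y|+\sum_{l<n}r(C_1m_l)\le L$. So it suffices to prove the bound for $\widetilde U_t(0)$.

We follow the relative deficit
\[
e_n=\E(X_n(0)-\zeta_n(0))^+/m_n ,
\]
which satisfies $e_0\le P(Z(0)<b)$. Fix $n\ge1$, put $s=C_1m_{n-1}$, and write $\langle f\rangle_\theta$ for the average of $f(y)$ over $y\in-V^{k(\theta)}$. Given the history before slot $n$, the input $\widetilde U_n(0)$ is a sum of independent Bernoulli variables. By (\ref{ktheta}), its conditional mean $A$ satisfies
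\[
A\ge qg\int_0^s\big\langle\one\{\zeta_{n-1}\ge k(\theta)\}\big\rangle_\theta\,d\theta\ge A'-A'',
\]
where
\begin{align*}
A'&=qg\int_0^s\big\langle\one\{X_{n-1}\ge\theta\}\big\rangle_\theta\,d\theta,\\
A''&=qg\int_0^s\big\langle\one\{\zeta_{n-1}-n_0<\theta\le X_{n-1}\}\big\rangle_\theta\,d\theta .
\end{align*}
Since $X_{n-1}\le s$, we have $\E A'=v_n$. Also $A'$ is a sum over $y$ of independent terms, each between $0$ and $q\sum_{k\ge1}\lambda(k)\le1$. So its variance is at most $v_n$. By translation invariance, $\E A''\le v_ne_{n-1}+qgn_0$. Consequently
\[
\E(v_n-A)^+\le\sqrt{v_n}+v_ne_{n-1}+qgn_0 .
\]
Thin the Bernoulli variables so that their sum has conditional mean $\min(A,v_n)$. Its conditional variance is then at most $v_n$, which gives $\E(v_n-\widetilde U_n(0))^+\le\E(v_n-A)^++\sqrt{v_n}$. As $u_n\le v_n$, we obtain
\begin{equation}\label{deficit}
\E\Big(1-\frac{\widetilde U_n(0)}{u_n}\Big)^+\le\E\Big(1-\frac{\widetilde U_n(0)}{v_n}\Big)^+\le e_{n-1}+\eps_n,
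\end{equation}
where $\eps_n=2v_n^{-1/2}+qgn_0/v_n$.

The variable $K_n(0)$ is independent of the earlier history together with $\widetilde U_n(0)$, because $0\notin V^k$. Hence
\[
m_ne_n\le(1-q)\big[m_{n-1}e_{n-1}+u_n(e_{n-1}+\eps_n)\big]\le m_n(e_{n-1}+\eps_n).
\]
Thus $e_n\le e_{n-1}+\eps_n$. Since $v_n\ge qg(1-q)b\beta^{n-1}$, we have $2\sum_n\eps_n\le C_2/\sqrt b$ for a constant $C_2(g,q,n_0)$. Markov's inequality in (\ref{deficit}) now gives $P(\widetilde U_t(0)<u_t/2)\le2e_0+C_2/\sqrt b$, and $u_t\ge qm_t$.
\end{proof}

\subsection{Choice of the block}

Let $S_j=\sum_{l=0}^jr(\beta^l)$. This bounds the width of the boundary layer lost in amplifying up to a height of order $\beta^j$. The next lemma finds, at a comparable height, a range which exceeds this loss. It relies on the polynomial growth of $\Z^d$, through (\ref{ktheta}).

\begin{lem}\label{Lscale}
There is an integer $\nu\ge1$ such that $\kappa\,r(\beta^{j+\nu})\ge20S_j$ for infinitely many $j$.
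\end{lem}

\begin{proof}
If this fails for a given $\nu$, then for all large $j$
\[
S_{j+\nu}\le S_j+\nu\,r(\beta^{j+\nu})\le(1+20\nu/\kappa)S_j .
\]
Hence $\limsup_jS_j^{1/j}\le(1+20\nu/\kappa)^{1/\nu}$. But (\ref{ktheta}) gives $\liminf_jS_j^{1/j}\ge\beta^{1/d}>1$. These bounds are incompatible for large $\nu$.
\end{proof}

Given an integer $b$ and a level $k_*$, we say that the chain on $Q$ \emph{bursts} in slot $n$ if
\[
\#\{y\in Q:\ K_n(y)=k_*\le\eta_{n-1}(y)\}\ge b .
\]

\begin{lem}\label{Lblock}
Let $\eps\in(0,1)$ and $H\ge1$. There are positive integers $b,k_*,L,D$ such that $B_{4L+1}\setminus\{0\}\subset V^{k_*}$ and the chain on $B_L$ started from $\eta_0=b\,\one\{K_0=\infty\}$ satisfies
\begin{align}
P(\hbox{no burst in the slots }s+1,\dots,s+D)&\le\eps^2 &&\hbox{for }0\le s<D,\label{burst}\\
P(\eta_t(0)<H)&\le q+\eps &&\hbox{for }D\le t<2D.\label{height}
\end{align}
\end{lem}

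\begin{proof}
Take $\nu$ from Lemma \ref{Lscale}. Fix an integer $M\ge4C_1\beta^\nu/q$, put $\rho=(1-q)^M/4$, and then fix $b$ so large that
\[
\frac{MC_2}{\rho\sqrt b}\le\frac{\eps^2}8 .
\]
From now on $j$ tends to infinity along the sequence of Lemma \ref{Lscale}.

Let $R=r(\beta^{j+\nu})$. By (\ref{ktheta}) there is a heavy level $k_*\le\beta^{j+\nu}+n_0$ with $R_{k_*}=R$. Put
\[
L=\lfloor\kappa R/5\rfloor,\qquad a=\frac{\beta^j}{C_1},\qquad J=\log_\beta\frac{a}{(1-q)b},\qquad D=\lfloor J/2\rfloor .
\]
Then $L\ge\kappa R/10\ge2S_j$. Also $4L+1\le\kappa R$, which gives the required inclusion. We have $J\le j$ and $J\to\infty$. Call $B_{L/2}$ the \emph{core}. It has at least $L^d$ points, while $|V^{k_*}|\le(3R)^d$. Since $k_*$ is heavy,
\begin{equation}\label{core}
\lambda(k_*)\,|B_{L/2}|\ge\delta(\kappa/30)^d .
\end{equation}

For an integer $t\in[J/3,J]$, apply Lemma \ref{Lamp} with $Z\equiv b$ and $\alpha=\beta^{J/t}$. Then $m_t=a$ and $C_1m_n\le\beta^{j-t+n}$ for $n\le t$, so $\sum_{n<t}r(C_1m_n)\le S_j\le L/2$. We conclude that
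\begin{equation}\label{input}
P(U_t(x)<qa/2)\le C_2/\sqrt b\qquad\hbox{for }x\in B_{L/2},\ t\in[J/3,J].
\end{equation}
For large $j$ we have $[D,2D]\subset[J/3,J]$ and $qa/2\ge H$. As $\eta_t(0)\ge U_t(0)$ unless the origin rings in slot $t$, this proves (\ref{height}).

Call slot $t$ \emph{ready} if $\eta_t\ge k_*$ on at least a fraction $\rho$ of the core. Let $t\in[J/3+M,J]$, and consider the slots $t-M+1,\dots,t$. A neuron with no ring in these slots, and with input at least $qa/2$ in each, has
\[
\eta_t\ge Mqa/2\ge2\beta^{j+\nu}\ge k_*
\]
for large $j$. By the law of large numbers, the fraction of the core with no ring in these slots is at least $2\rho$ with probability $1-o(1)$. By (\ref{input}) and Markov's inequality, the fraction with some input below $qa/2$ exceeds $\rho$ with probability at most $\eps^2/8$. So, for large $j$, each such slot fails to be ready with probability at most $\eps^2/4$.

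If slot $t$ is ready then, given the history, the number of neurons counted for a burst in slot $t+1$ dominates a binomial variable with parameters $\lceil\rho|B_{L/2}|\rceil$ and $q\lambda(k_*)$. The number of trials tends to infinity, and by (\ref{core}) the mean is bounded below by a positive constant. By the Poisson approximation, for large $j$ the conditional probability of a burst is at least some $p_0>0$ which does not depend on $j$.

Finally let $0\le s<D$. For large $j$, the set $[s,s+D-1]\cap[J/3+M,J]$ contains at least $J/7$ slots. By Markov's inequality, at least half of them are ready, except with probability $\eps^2/2$. Conditioning at the successive ready slots, the probability that at least half are ready and that none of these is followed by a burst is at most $(1-p_0)^{J/14}$. This is less than $\eps^2/2$ for large $j$, which proves (\ref{burst}).
\end{proof}

\subsection{Proof of Proposition \ref{Pnuc}}

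We use two standard facts.
\begin{itemize}
\item A $1$-dependent $\{0,1\}$-valued field on $\Z$ whose marginal means are at least $1-2\eps$ dominates a product measure of density $p=p(\eps)$, where $p(\eps)\to1$ as $\eps\to0$ \cite{LSS}.
\item In two-dimensional oriented site percolation with parameter $p$, the probability $\vartheta(p)$ that a given site starts an infinite open path tends to $1$ as $p\to1$ \cite{D}.
\end{itemize}

Let $\eps$ be small, and take $b,k_*,L,D$ from Lemma \ref{Lblock}. Call a configuration on $B_L$, or on a translate of $B_L$, \emph{hot} if the chain started from it bursts within $D$ slots with probability at least $1-\eps$. This is an increasing property. By (\ref{burst}) and the Markov property, the chain of Lemma \ref{Lblock} satisfies
\begin{equation}\label{hot}
P(\eta_s\hbox{ is not hot})\le\eps\qquad\hbox{for }0\le s<D .
\end{equation}
In particular, hot configurations exist.

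For $z\in\Z$ let $Q_z=((2L+1)z,0,\dots,0)+B_L$. These cubes are disjoint, and a spike of level $k_*$ in $Q_z$ kicks every neuron of $Q_{z\pm1}$. The $n$th \emph{window} consists of the slots $(n-1)D+1,\dots,nD$.

Fix a large integer $\ell$, let $G=\bigcup_{|z|\le\ell}Q_z$, and write $\underline\xi=\underline\xi^{G,0}$. We work on the triangle of sites
\[
\{(z,n):\ 1\le n\le\ell,\ \ |z-1|\le\ell-n,\ \ z-1\equiv\ell-n \!\!\pmod 2\},
\]
whose apex is $(1,\ell)$. For $n\ge2$ the \emph{parents} of $(z,n)$ are $(z\pm1,n-1)$. The site $(z,n)$ is \emph{occupied} if the restriction of $\underline\xi$ to $Q_z$ is hot at the end of window $n$.

Condition on the history up to the start of window $n$. For each site $(z,n)$ we define an event $E_z$ which implies that it is occupied.

Suppose first that it has an occupied parent $(z',n-1)$, taking the left one if both are occupied. Run the chain on $Q_{z'}$ from the current value of $\underline\xi$, and let $\sigma$ be the slot of its first burst. With probability at least $1-\eps$ this slot lies in window $n$. By Section \ref{Slower}, the burst consists of at least $b$ spikes of $\underline\xi$, each of which kicks all of $Q_z$. So $\underline\xi\ge b\,\one\{K_\sigma=\infty\}$ on $Q_z$ at the end of slot $\sigma$.

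Let $E_z$ be the event that $\sigma$ lies in window $n$ and that the chain on $Q_z$, started from $b\,\one\{K_\sigma=\infty\}$ at the end of slot $\sigma$, is hot at the end of the window. The slot $\sigma$ is independent of the clocks of $Q_z$ in this window. Hence (\ref{hot}) shows that $E_z$ has conditional probability at least $1-2\eps$. It depends only on the clocks of $Q_z\cup Q_{z'}$, so the events of this kind are $1$-dependent along the row.

Suppose now that $(z,n)$ has no occupied parent. Let $E_z$ be the event that $Q_z$ has no ring in window $n$ and that its stimuli in this window add up to at least a fixed hot configuration. This has probability at least some $p_1>0$ which does not depend on $\ell$, and we may take $p_1\le p=p(\eps)$. By parity, no other event of the row uses the clocks of $Q_z$.

It follows that, given the history, the occupied sites of row $n$ dominate independent trials with success probability $p$ at sites having an occupied parent, and $p_1$ at the other sites. This transition rule is monotone. By induction on $n$, the occupied set in each row stochastically dominates the wet set in the following model. Attach independent uniform variables on $[0,1]$ to the sites. A site is \emph{open} if its variable is at most $p$, and is a \emph{seed} if its variable is at most $p_1$. It is \emph{wet} if it is a seed, or if it is open and has a wet parent.

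With probability at least $\vartheta(p)$ an open path joins the apex to the first row. Given the open sites, the $\ell$ sites of a chosen such path are seeds independently, each with probability at least $p_1$. One seed on the path makes the apex wet. Therefore
\[
P\big((1,\ell)\hbox{ is occupied}\big)\ge\vartheta(p)\big(1-(1-p_1)^\ell\big).
\]

If the apex is occupied, the chain on $Q_1$ bursts in window $\ell+1$ with probability at least $1-\eps$. As before, its first burst starts on $Q_0$ a copy of the chain of Lemma \ref{Lblock}. At the end of window $\ell+2$ this copy has made between $D$ and $2D-1$ steps. With $t_0=(\ell+2)D\tau$, we get from (\ref{height})
\[
P\big(\underline\xi_{t_0}(0)\ge H\big)\ge\vartheta(p(\eps))\big(1-(1-p_1)^\ell\big)(1-\eps)(1-q-\eps).
\]
We are free to take $q$ and $\eps$ small, and then $\ell$ large. The right side then exceeds $1-\eps'$. \qed

\subsection{End of the proof of Theorem \ref{T2}}

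\emph{Part 1.} Let $G$ and $t_0$ be as in Proposition \ref{Pnuc}. A stationary solution on any set $F\supset G$ dominates $\underline\xi^{G,0}$, so
\[
P(\xi_0(0)<H)=P(\xi_{t_0}(0)<H)\le\eps' .
\]
For finite $F$ this is the assertion about $\mu^{[F]}$. For $F=\Z^d$ it holds for all $H$ and $\eps'$, which contradicts $\xi_0(0)<\infty$.

\emph{Part 2.} Let $c<\gamma_--1$ and $\eps>0$. Choose $g\in(1,\gamma_-)$ with $g-1>c$. Since $\tau^{-1}\log\beta^3\to g-1$ as $q\to0$, we can choose $q<\min(\eps,1-1/g)$ with $\beta^3>e^{c\tau}$. Choose $b$ with $C_2/\sqrt b\le\eps$, and take $G,t_0$ from Proposition \ref{Pnuc} with $H=b$ and $\eps'=\eps$.

Write a large time as $t=s+(n+1)\tau$ with $s\in[t_0,t_0+\tau)$, and shift the slots so that slot $0$ starts at $s$. The field
\[
Z(x)=\underline\xi_s^{\,x+G,\;s-t_0}(x)
\]
is translation invariant and independent of the clocks after $s$. It satisfies $Z\le\xi_s$ and $P(Z(0)<b)\le\eps$. Apply Lemma \ref{Lamp} with $\alpha=\beta^3$ and $L$ large enough for $n$ steps. Allowing for a ring of the origin in slot $n$, we find
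\[
P\big(\xi_t(0)<q(1-q)b\beta^{3n}/2\big)\le4\eps .
\]
For large $t$ the threshold on the left exceeds $e^{ct}$.

\emph{Part 3.} Let $c>\gamma_+-1$. Then $h-\Psi(n)\le cn+C$ for some constant $C>0$. By (\ref{balance}) and Gronwall's inequality,
\[
\frac1{|F|}\sum_{i\in F}\E\,\bar\xi^{F,0}_t(i)\le\frac Cc\,e^{ct}.
\]
The averaging argument in the proof of Theorem \ref{T1} gives $\E Y_t^0(0)\le(C/c)e^{ct}$. The solution provided by Lemma \ref{Llimit} satisfies the same bound. The last assertion of the theorem follows from part 2 and Markov's inequality. \qed

\section{Proof of Propositions \ref{Ptree}, \ref{Pcrit} and \ref{Pexpl}}\label{Sprop}

\subsection{Proof of Proposition \ref{Ptree}}

Let $A$ be exponential with rate $\lambda(1)$, and put
\[
M=\E\big[(h+1)^2A^2+(h+1)A(1+2A)\big],\qquad\eps_0=1/M .
\]
By Lemma \ref{Llimit} and monotone convergence, it suffices to show that $\bar\xi=\bar\xi^{F,s}$ satisfies $\E\bar\xi_t(i)^2\le M$ for all $F,s,i,t$. The synaptic graph is an oriented tree. So we can argue by induction over $F$, assuming the bound at all times for the sources of $i$, that is, for the neurons which can kick $i$.

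The sets of ancestors of distinct sources are disjoint and do not contain $i$. Hence the sources evolve independently of one another and of the clocks of $i$.

In the upper system a ring of level $1$ sets the potential to $0$. Let $t-A$ be the time of the last such ring of $i$, and condition on $A=a$. Then $\bar\xi_t(i)$ is at most the number of stimuli and kicks that $i$ receives in $(t-a,t]$. Let $Z_j$ be the number of these kicks coming from a source $j$ which reaches $i$ at level $k$. By Markov's inequality and the induction hypothesis,
\[
\E Z_j\le a\lambda(k)M/k^2 .
\]
After each of these kicks, the expected number of further rings of $j$ before $t$ is at most $a$. So $\E Z_j^2\le(1+2a)\E Z_j$.

There are $|V^k|$ sources of level $k$, so $\sum_j\E Z_j\le aM\eps_0=a$. The total number of stimuli and kicks therefore has mean at most $(h+1)a$ and variance at most $(h+1)a(1+2a)$. Integrating over $a$ gives $\E\bar\xi_t(i)^2\le M$. \qed

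\subsection{Proof of Proposition \ref{Pcrit}}

Let $R_k\ge0$ be the largest integer for which $w_k\le1-k^{-1/2}$. Then $R_k\to\infty$, so $w_k\to1$. Also $\Psi(n)\ge\sum_{k\le n}(k^{-1/2}-2^{-k})\to\infty$, and Theorem \ref{T1} gives a stationary solution.

For the opposite example we choose integers $0=k_0<k_1<\cdots$. For $k_{l-1}<k\le k_l$ we let $R_k$ be the least integer for which $w_k\ge1+1/l$. Again $w_k\to1$.

Given $k_1,\dots,k_{l-1}$, consider the auxiliary system which uses the $l$th rule for all $k>k_{l-1}$. Its gain is $1+1/l$. Proposition \ref{Pnuc} gives $G$ and $t_0$ such that $P(\underline\xi^{G,0}_{t_0}(0)<l)\le1/l$ for this system. Choose $k_l$ so large that, with probability at least $1-1/l$, no neuron of $G$ has a ring of level above $k_l$ during $[0,t_0]$.

Whatever the later choices, the final system satisfies $P(\underline\xi^{G,0}_{t_0}(0)<l)\le2/l$. A stationary solution would have $P(\xi_0(0)<l)\le2/l$ for all $l$, which is impossible. \qed

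\subsection{Proof of Proposition \ref{Pexpl}}

Let $G_j=B_{L_j}$, where $L_j=\frac12\min_{k\ge2^j}R_k$, and let $I_j=[2^{j+1},2^{j+2})$. A spike in $G_j$ with level in $I_j$ kicks all the other neurons of $G_{j+1}$. By (\ref{power}),
\[
\Gamma_j:=|G_j|\sum_{k\in I_j}\lambda(k)\asymp2^{j(1+a_2-a_1)} .
\]
Hence the numbers $\tau_j=e^T2^{j+4}/\Gamma_j$ are summable. Choose $j_0\ge0$ with $\sum_{j\ge j_0}\tau_j\le T/2$, and put $t_{j_0}=T/2$ and $t_{j+1}=t_j+\tau_j$.

Let $Z_j$ count the neurons of $G_j$ whose first ring after time $0$ falls in $(t_j,t_{j+1}]$ and has its level in $I_j$. This variable is binomial, with mean at least $e^{-T}\tau_j\Gamma_j=2^{j+4}$. By Chebyshev's inequality, $P(Z_j<2^{j+3})\le2^{-j-2}$. Stimuli are independent of rings, so the following event has positive probability: $Z_j\ge2^{j+3}$ for all $j\ge j_0$, and each neuron of $G_{j_0}$ has at least $2^{j_0+2}$ stimuli in $(0,T/2]$.

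On this event, in any solution, each neuron of $G_j$ with no ring in $(0,t_j]$ has potential at least $2^{j+2}$ at time $t_j$. This is clear for $j=j_0$. If it holds for $j$, the rings counted by $Z_j$ are spikes, and so it holds for $j+1$. Consequently the origin receives infinitely many kicks before time $T$.

The event depends only on the clocks, which are ergodic under translations. Almost surely one of its translates occurs, so there is no solution on $[0,T]$. \qed

\begin{thebibliography}{99}

\bibitem{BPP} J. Balogh, Y. Peres and G. Pete. Bootstrap percolation on infinite trees and non-amenable groups. \emph{Combin. Probab. Comput.} 15 (2006).

\bibitem{BD} M. Bramson and R. Durrett. A simple proof of the stability criterion of Gray and Griffeath. \emph{Probab. Theory Related Fields} 80 (1988).

\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24 (1996).

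\bibitem{D} R. Durrett. Oriented percolation in two dimensions. \emph{Ann. Probab.} 12 (1984).

\bibitem{DN} R. Durrett and C. Neuhauser. Particle systems and reaction-diffusion equations. \emph{Ann. Probab.} 22 (1994).

\bibitem{E} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166 (2016).

\bibitem{FGGL} P. A. Ferrari, A. Galves, I. Grigorescu and E. L\"ocherbach. Phase transition for infinite systems of spiking neurons. \emph{J. Stat. Phys.} 172 (2018).

\bibitem{GL} A. Galves and E. L\"ocherbach. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. \emph{J. Stat. Phys.} 151 (2013).

\bibitem{GM} B. P. I. Gon\c{c}alves and L. Mauffret. Perfect simulation for interacting Hawkes processes with reset-induced variable length memory. arXiv:2605.13519.

\bibitem{HL} P. Hodara and E. L\"ocherbach. Hawkes processes with variable length memory and an infinite number of components. \emph{Adv. in Appl. Probab.} 49 (2017).

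\bibitem{H} M. Huber. Perfect sampling using bounding chains. \emph{Ann. Appl. Probab.} 14 (2004).

\bibitem{JM} J. Jacod and J. M\'emin. Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. \emph{S\'eminaire de Probabilit\'es XV}, Lecture Notes in Math. 850, Springer, 1981.

\bibitem{K} D. Karabash. On stability of Hawkes process. arXiv:1201.1573.

\bibitem{LSS} T. M. Liggett, R. H. Schonmann and A. M. Stacey. Domination by product measures. \emph{Ann. Probab.} 25 (1997).

\bibitem{P} I. Papageorgiou. Interacting systems of infinite spiking neurons with weights beyond uniform summability. arXiv:1907.09012.

\bibitem{PLR} T. C. Phi, E. L\"ocherbach and P. Reynaud-Bouret. Kalikow decomposition for counting processes with stochastic intensity and application to simulation algorithms. arXiv:2104.00495.

\bibitem{S} R. H. Schonmann. On the behavior of some cellular automata related to bootstrap percolation. \emph{Ann. Probab.} 20 (1992).

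\bibitem{Y} K. Yaginuma. A stochastic system with infinite interacting components to model the time evolution of the membrane potentials of a population of neurons. arXiv:1505.00045.

\end{thebibliography}

\end{document}
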